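# Price Ladders in the Competition Between Service Providers with Exclusive Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outside-option model of Lotfi, Chen and Sarkar, in which a Mobile Network Operator (MNO) leases resources to a Mobile Virtual Network Operator (MVNO). The providers compete for a Hotelling pool of End-Users (EUs), and each also has an exclusive base with linear demand. We ask what the pool is worth to a provider who could abandon it. This possibility can destroy all pure price equilibria. Assuming that the demand intercept $k$ is at least the unit cost $c$, we prove that the pricing game has exactly one equilibrium in mixed strategies for every division of the resources. It is a finite ladder of prices. For bounded investment and large $k$, the ladder has about $\sqrt{(k-c)/2}$ rungs. Under an equal division, the pool is worth at most $1/2$ to each provider, and is worth exactly zero at infinitely many market sizes. Finally, if $k$ is large and investment is uncapped but sufficiently costly, bargaining gives all the resources to one provider and the whole pool to the other.

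## I. Introduction

A wireless Service Provider (SP) often sells one plan to two kinds of customers. Some compare it with the plan of a rival, and others consider no rival. A discount that attracts the first group must also be given to the second. When an MNO leases resources to an MVNO, the lease affects both groups, and so it affects whether the SPs wish to compete at all.

Lotfi, Chen and Sarkar [1, Section IV] model this by adding a linear demand for each SP to a Hotelling pool. They obtain prices from first order conditions and base their investment and bargaining analysis on these prices. The later versions [2], [3] keep the exclusive bases and, to our knowledge, also use pure prices only. However, an SP can always raise her price and serve her own base alone. In this work, we ask what the SPs charge when this option matters, and how much the pool then adds to their profits.

Competition with captive customers goes back to Varian [4] and Narasimhan [5]. There the contested customers regard the sellers as identical, and prices are randomized over an interval. Sinitsyn [6], [7] showed that heterogeneous tastes lead to finite supports when demand is analytic. Oertel and Schmutzler [8] combine heterogeneous tastes with a captive base for an incumbent. Finitely many mass points also arise in the piecewise linear contests of Che and Gale [9], and Ewerhart [10] establishes uniqueness for the logistic contest.

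Finite support is therefore a familiar phenomenon. Our main contribution is uniqueness for any asymmetry between the SPs and any number of prices, together with its consequences for profits. We reduce the pricing game to a contest that is strategically zero-sum in the sense of [11]. Unlike in [9], [10], the costs in this contest depend on the unknown equilibrium profits. The main work is to show that only one pair of profits is consistent, for which we use a sign condition in the spirit of Gale and Nikaidô [12].

Section II presents the model, in which we assume $k\ge c$ throughout. In Section III, we prove that the price equilibrium is a unique ladder, and determine when it is pure. This corrects Theorem 6 of [1]. In Section IV, we count the rungs and value the pool, first in large markets with bounded investment and then under an equal division. Section V treats bargaining in large markets, and Section VI concludes.

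## II. Model

**SPs:** The MNO, SP$_L$, builds $I_L>0$ resources at cost $\gamma I_L^2$. The MVNO, SP$_F$, leases $I_F\in[0,I_L]$ of them for a fee $sI_F^2$. Serving an EU costs $c$. We describe the prices $p_L,p_F$ by the margins $x=p_L-c$ and $y=p_F-c$.

**EUs:** A unit mass of EUs is uniform on $[0,1]$, with transport costs $t_L=I_F/I_L$ and $t_F=1-t_L$. The fraction of this pool that joins SP$_L$ is
$$n(x,y)=\min\{1,\max\{0,\,t_F+y-x\}\}.$$
The SPs have additional demands $k-p_L+b(I_L-I_F)$ and $k-p_F+bI_F$, which may be negative, as in [1]. Put
$$K=k-c,\qquad a_L=K+b(I_L-I_F),\qquad a_F=K+bI_F .$$

**Assumption 1.** $K\ge0$ and $b>0$.

**Sequential Game Formulation:** SP$_L$ chooses $I_L$ in Stage 1, and SP$_F$ chooses $I_F$ in Stage 2. Prices are set simultaneously in Stage 3, and EUs subscribe in Stage 4. In Stage 3 the investments and the fee are sunk, so the SPs maximize the expectations of
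$$x\,\big(a_L-x+n(x,y)\big)\qquad\text{and}\qquad y\,\big(a_F-y+1-n(x,y)\big). \tag{1}$$

A Nash Equilibrium (NE) may use arbitrary probability distributions on $\mathbb R$. We write $R_L,R_F$ for the equilibrium values of (1). The pricing game is unchanged if the labels $L$ and $F$ are exchanged.

**Definition 1.** The *rent* of SP$_j$ is $\rho_j=R_j-a_j^2/4$. It is her gain over being a monopolist of her own base.

## III. The Pricing Stage

### A. Equilibrium Analysis

**Definition 2.** Let $\alpha,\beta>0$. A strategy pair is an *$(\alpha,\beta)$-ladder with $N\ge0$ rungs* if it has the following form. SP$_L$ uses margins $x_1<\dots<x_N<x_{N+1}=\alpha$ with probabilities $l_i$, and SP$_F$ uses $y_1<\dots<y_N<y_{N+1}=\beta$ with probabilities $f_i$. Only the *top margins* $\alpha,\beta$ may have probability zero. Moreover:

(a) For each $i\le N$,
$$n_i:=t_F+y_i-x_i\in(0,1),\qquad f_i=\frac{\alpha^2}{x_i^2}-1,\qquad l_i=\frac{\beta^2}{y_i^2}-1. \tag{2}$$

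(b) For every other pair $(x_i,y_j)$ of positive probability, $t_F+y_j-x_i\notin[0,1]$. This number exceeds $1$ if $i<j$ and is negative if $i>j$.

**Theorem 1.** *For every $(I_L,I_F)$, Stage 3 has exactly one NE. It is a $(\sqrt{R_L},\sqrt{R_F})$-ladder. The profits, and the strategies in the weak topology, depend continuously on $(K,I_L,I_F)$.*

**Remark 1.** The SPs divide the pool only when they draw the same rung. Otherwise one of them serves all of it.

**Remark 2.** Theorem 1 gives Stages 1 and 2 unambiguous, continuous payoffs, without the restriction $I_L\le4/b$ of [1]. In particular, a subgame perfect NE exists when $I_L$ ranges over a compact subinterval of $(0,\infty)$: let SP$_F$ break ties in favor of SP$_L$.

For the proof, define
$$C_\alpha(x)=\frac{(\alpha-x)^2}{x},\qquad x>0,$$
which is strictly convex. In the *contest* $G(\alpha,\beta)$, the SPs choose $x,y>0$ and receive
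$$n(x,y)-C_\alpha(x)\qquad\text{and}\qquad 1-n(x,y)-C_\beta(y).$$
Let $e_L,e_F$ denote the payoffs in an NE of the contest. Top margins cost nothing, so
$$e_L,e_F\ge0,\qquad e_L+e_F\le1. \tag{3}$$

Comparison with $x=\alpha$ shows that all best responses of SP$_L$ lie in the compact set $\{0<x\le\alpha:\ C_\alpha(x)\le1\}$. The analogous statement holds for SP$_F$. A continuous game on compact intervals has a mixed NE [13], so the contest has one. So does Stage 3, since margins outside $[0,a_j+1]$ earn no more than margin zero. In both games, by continuity, every point in the support of an equilibrium strategy is a best response.

**Lemma 1.** *Both profits are positive in every NE of Stage 3. For $\alpha,\beta>0$, a strategy pair is such an NE with profits $(\alpha^2,\beta^2)$ if and only if it is an NE of $G(\alpha,\beta)$ with*
$$2\alpha-e_L=a_L,\qquad 2\beta-e_F=a_F. \tag{4}$$

*Proof.* Since $a_L+a_F>0$, we may assume $a_L>0$. Then $R_L\ge a_L^2/4>0$. Nonpositive margins earn at most zero, so SP$_L$ uses positive ones. Hence $\mathbb E[1-n(x,0)]>0$, and a small positive $y$ gives SP$_F$ a positive profit.

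The equivalence follows from the identity
$$x(a_L-x+n)-\alpha^2=x\,\big[n-C_\alpha(x)-(2\alpha-a_L)\big],\qquad x>0,$$
and its counterpart for SP$_F$. Indeed, after averaging over $y$, the left side is nonpositive everywhere and zero on the support exactly when the bracket is. ∎

**Lemma 2.** *Every NE of $G(\alpha,\beta)$ is an $(\alpha,\beta)$-ladder, with $N\le2\lceil\alpha\rceil$.*

*Proof.* **Step (i): the supports are finite.** Let $x<x'$ be support points of SP$_L$. The function $n(\cdot,y)$ is concave on $[x,x']$ unless $x<y+t_F<x'$. Some support point $y$ of SP$_F$ must satisfy these inequalities. Otherwise the payoff of SP$_L$ would be strictly concave on $[x,x']$, and the midpoint would be better than both ends. Likewise, strictly between two support points of SP$_F$ lies a point $x+t_L$ with $x$ in the support of SP$_L$.

Let $M_j(z)$ count the support points of SP$_j$ in $(-\infty,z]$. We obtain
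$$M_L(z)\le1+M_F(z-t_F)\le2+M_L(z-1).$$
Since $M_L(z)=0$ for $z\le0$, SP$_L$ uses at most $2\lceil\alpha\rceil$ margins. The support of SP$_F$ is finite for the same reason.

**Step (ii): the supports are paired.** List both supports in increasing order. The $i$ gaps below $x_{i+1}$ contain distinct points of the form $y_j+t_F$, and symmetrically. Thus, whenever the left sides exist,
$$x_{i+1}>y_i+t_F,\qquad y_{i+1}>x_i+t_L. \tag{5}$$
This proves (b) for $i\ne j$. It also shows that near $x_i$ the payoff of SP$_L$ is a constant plus $f_i\,n(x,y_i)-C_\alpha(x)$, where the first term is absent if $y_i$ does not exist.

Suppose both $x_i$ and $y_i$ exist. If $t_F+y_i-x_i=0$, the slope of this payoff jumps upward at $x_i$, which is impossible at a maximum. The value $1$ is excluded in the same way by the optimality of $y_i$. If the value lies in $(0,1)$, the first order conditions are (2), and they imply $x_i<\alpha$ and $y_i<\beta$.

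In every remaining case, the share of the pool is locally constant. Then $x_i=\alpha$ and $y_i=\beta$, whichever of them exist. No best response is larger, so this index is the last. ∎

We record some consequences. For $i\le N$, put
$$r_i=\frac{\alpha}{x_i}=\sqrt{1+f_i},\qquad \sigma_i=\frac{\beta}{y_i}=\sqrt{1+l_i},\qquad h(r)=\frac{r-1}{r(r+1)}.$$
Then $r_i,\sigma_i\in(1,\sqrt2]$, and on this interval $h$ is increasing and less than $1/8$. Also $C_\alpha(x_i)=\alpha f_ih(r_i)$ and $C_\beta(y_i)=\beta l_ih(\sigma_i)$. Indifference gives, for $i\le N$,
$$e_L=\sum_{j>i}f_j+f_in_i-C_\alpha(x_i),\qquad e_F=\sum_{j>i}l_j+l_i(1-n_i)-C_\beta(y_i). \tag{6}$$
Condition (b) and (6) yield the following.

**Property 1.** If only one SP uses her top margin, her contest payoff is zero. If both do, then $n(\alpha,\beta)\in\{0,1\}$. When it equals $1$, we have $e_F=0$ and $e_L=f_{N+1}$, and so $n_N=\alpha h(r_N)$ if $N\ge1$. The other case is symmetric.

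**Lemma 3.** *The NE of $G(\alpha,\beta)$ is unique, and $e_L,e_F$ are continuous in $(\alpha,\beta)$.*

*Proof.* The contest has the same best responses as the zero-sum game with payoff $n(x,y)-C_\alpha(x)+C_\beta(y)$. Hence any equilibrium strategy of SP$_L$ forms an NE with any equilibrium strategy of SP$_F$.

The strategy of SP$_F$ determines $N$, as the number of her margins below $\beta$. By (2) it then determines every $x_i$ and $l_i$. So the strategy of SP$_L$ is unique, and by symmetry so is that of SP$_F$. Finally, the supports locally lie in a fixed compact subset of $(0,\infty)$, and weak limits of equilibria are equilibria. Uniqueness therefore gives continuity. ∎

It remains to show that (4) has only one solution. Fix $t_F$ and set
$$A_L(\alpha,\beta)=2\alpha-e_L,\qquad A_F(\alpha,\beta)=2\beta-e_F.$$

We use two standard facts [14]. A function defined by a first order formula in real polynomial inequalities is semialgebraic. A semialgebraic function of one variable is $C^1$ outside a finite set.

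For bounded $(\alpha,\beta)$ the number of rungs is bounded, so being an NE is such a formula. Thus the data of the ladder are semialgebraic in $(\alpha,\beta)$. Along a compact semialgebraic path, all but finitely many points are therefore *regular*: near them, $N$ and the set of used top margins are constant, and all margins and probabilities are $C^1$. Dots denote derivatives along the path.

**Lemma 4.** *At a regular point with $(\dot\alpha,\dot\beta)\ne(0,0)$, we have $\dot\alpha\dot A_L>0$ or $\dot\beta\dot A_F>0$.*

The proof is in Appendix A.

*Proof of Theorem 1.* By symmetry, assume $a_L>0$. By Lemmas 3 and 4, $A_L(\cdot,\beta)$ is continuous and strictly increasing. By (3), there is thus a unique $\alpha(\beta)$ with $A_L(\alpha(\beta),\beta)=a_L$, and it lies in $[a_L/2,(a_L+1)/2]$. The function $\alpha(\beta)$ is bounded with closed graph, hence continuous. It is semialgebraic on compact intervals.

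Along the path $(\alpha(\beta),\beta)$ we have $\dot A_L=0$ and $\dot\beta=1$. Lemma 4 gives $\dot A_F>0$ at regular points, so $A_F$ is strictly increasing along the path. Hence (4) has at most one solution.

Existence was noted above. Lemmas 1–3 now give uniqueness and the ladder form. Continuity follows from uniqueness as in Lemma 3. ∎

### B. Pure Equilibria

By Theorem 1, a pure NE is either *interior* ($N=1$ and $l_1=f_1=1$) or a *corner* ($N=0$). The margins of [1, Theorem 6] are
$$x^0=\frac{4(a_L+t_F)+a_F+t_L}{15},\qquad y^0=\frac{4(a_F+t_L)+a_L+t_F}{15}.$$
Both are positive. Put $n^0=t_F+y^0-x^0$.

**Theorem 2.** *(A) The NE is pure and interior if and only if*
$$n^0\ge(3-2\sqrt2)\,x^0\qquad\text{and}\qquad1-n^0\ge(3-2\sqrt2)\,y^0. \tag{7}$$
*It then equals $(x^0,y^0)$.*

*(B) Put $\alpha=a_L/2$, $\beta=(a_F+1)/2$, $z=t_F+\beta$ and $\hat x=\max\{z-1,\alpha/\sqrt2\}$. The NE is a corner in which SP$_F$ serves the pool if and only if $z<\alpha$ and $z-\hat x\le C_\alpha(\hat x)$. It then equals $(\alpha,\beta)$. The other corner is symmetric.*

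**Remark 3.** The condition $I_L<4/b$ of [1, Theorem 6] does not imply (7). Take $k=c$, $bI_L=3.5$ and $I_F=0$. Then $(x^0,y^0)=(1.2,0.3)$ and SP$_L$ earns $2.88$. The margin $1.75$ loses the pool but earns $3.0625$.

*Proof.* **Part A.** The first order conditions force $(x^0,y^0)$. Then $\alpha=\sqrt2x^0$ and $a_L=3x^0-n^0$, so
$$2\alpha-a_L=n^0-(3-2\sqrt2)x^0.$$
The same holds for SP$_F$, so (7) is necessary by (3) and (4).

Conversely, (7) gives $0<n^0<1$. Against $y^0$, the contest payoff of SP$_L$ is at most $\max\{0,\ t_F+y^0-x-C_\alpha(x)\}$. The second entry is maximized at $x^0$, where it equals $2\alpha-a_L\ge0$ and is her actual payoff. The same holds for SP$_F$, and Lemma 1 applies.

**Part B.** In this corner $(e_L,e_F)=(0,1)$. Then (4) gives the stated $\alpha,\beta$, and (b) gives $z<\alpha$. Given $z<\alpha$, SP$_F$ receives the largest possible contest payoff. SP$_L$ can improve exactly when $\min\{1,z-x\}-C_\alpha(x)$ is positive somewhere. This concave function is maximized at $\hat x$. ∎

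The last argument gives two simpler tests:
$$\alpha-z\ge\sqrt z\ \ \text{is sufficient;}\qquad(\alpha-z+1)^2\ge z-1\ \ \text{is necessary.} \tag{8}$$
The first makes $C_\alpha\ge1$ on $(0,z]$. The second is trivial if $z\le1$, and otherwise comes from the deviation $x=z-1$.

**Corollary 1.** *If $K\ge4+3\sqrt2$, there is no pure NE for any $0<I_L\le4/b$ and any $I_F$.*

*Proof.* Adding the inequalities (7) gives $2K+bI_L\le8+6\sqrt2$, which is false. In the corner of Part B we would have
$$0<\alpha-z=bI_L\big(t_F-\tfrac12\big)-t_F-\tfrac12\le\tfrac12\qquad\text{and}\qquad z>4.$$
This contradicts (8). The other corner is symmetric. ∎

## IV. The Outcome of the Pricing Game

### A. Large Exclusive Bases

**Theorem 3.** *Let $K\to\infty$ with $bI_L$ bounded, and put $D=(1-bI_L)\big(\tfrac12-I_F/I_L\big)$. Then*
$$N=\sqrt{K/2}+O(\log K),$$
$$\rho_L=\sqrt{2K}\,\max\{D,0\}+O(1),\qquad\rho_F=\sqrt{2K}\,\max\{-D,0\}+O(1).$$
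*The constants depend only on the bound on $bI_L$.*

**Remark 4.** The pool pays margins of about $K/2$, but discounts to the exclusive bases consume almost all of this income. Resources make an SP more attractive to the pool, and they also raise the price she would like to charge her own base. The two effects balance at $I_L=1/b$. Below this level, the rent of order $\sqrt K$ goes to the SP with more resources. Above it, that rent goes to the SP with fewer.

The proof is in Appendix B.

### B. Equal Division

If $I_F=I_L/2$, the game depends only on $a=K+bI_L/2>0$. By uniqueness, its NE is symmetric. Let $\rho$ be the common rent.

**Theorem 4.** *Let $I_F=I_L/2$. There are thresholds*
$$0=\tau_0<\tau_1=4+3\sqrt2<\tau_2<\cdots,\qquad \tau_N\sim2N^2,$$
*such that each SP uses exactly $N$ prices when $\tau_{N-1}<a\le\tau_N$. The rent lies in $[0,\frac12]$. It is zero exactly at $\tau_1,\tau_2,\dots$, and it exceeds $\frac14$ somewhere between any two consecutive thresholds.*

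**Remark 5.** The value of the pool oscillates forever, and a new price appears each time it reaches zero. For illustration, solving (9) below numerically gives $\tau_2\approx17.8$. The margins there are about $6.82$ and $7.85$, with probabilities about $0.71$ and $0.29$.

*Proof.* By symmetry, $\alpha=\beta$ and $n_i=\frac12$. The top margins are unused, since $n(\alpha,\alpha)=\frac12$ would violate (b). Write $e=e_L$, $h_i=h(r_i)$ and $\epsilon=1/(2\alpha)$. Then (6) gives
$$f_i(h_i-\epsilon)=f_{i+1}(h_{i+1}+\epsilon)\quad(i<N),\qquad e=\alpha f_N(\epsilon-h_N). \tag{9}$$
Thus $h_i>\epsilon$ for $i<N$. Also $h_N\le\epsilon$, with equality exactly when $e=0$, that is, when $\rho=0$.

The map $a\mapsto\alpha$ is continuous, and it is injective because $a=A_L(\alpha,\alpha)$. Since $\alpha\ge a/2$, it is increasing.

**Step (i): monotonicity.** Let tildes refer to a value $\tilde a>a$, so that $\tilde\epsilon<\epsilon$. Suppose that $\tilde N<N$, or that $\tilde N=N$ and $e=0$. At $i=\tilde N$ we then have $\tilde h_i\le\tilde\epsilon<\epsilon\le h_i$, so $\tilde f_i<f_i$. By (9), $\tilde f_{i+1}<f_{i+1}$ implies $\tilde f_i<f_i$. Hence $\sum_i\tilde f_i<1$, a contradiction. So $N$ is nondecreasing in $a$, and it increases immediately after each zero of $e$.

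**Step (ii): the jumps.** Let $\tilde a\to a$ along a sequence on which $\tilde N$ is constant and the margins and probabilities converge. The limit is the NE at $a$. By (5), the margins stay at least $\frac12$ apart. Since $\tilde h_i>\tilde\epsilon$ for $i<\tilde N$, only the last probability can tend to zero.

If it does not, then $\tilde N=N$. If it does, then $\tilde N=N+1$, and $e=0$ by (9). With Step (i), this shows that $N$ is left-continuous, and that it jumps by one precisely at the zeros of $e$. Theorem 2 gives $\tau_1$. Theorem 3 shows that there are infinitely many jumps and that $\tau_N\sim2N^2$.

**Step (iii): the rent.** On the last rung, $\alpha^2=(1+f_N)x_N^2$ and $a=(2+f_N)x_N-f_N/2$. Therefore
$$\rho=\frac{1+f_N-w^2}{4},\qquad w=f_Nx_N-1-\frac{f_N}2,$$
and so $\rho\le\frac12$. The function $w$ is continuous on $(\tau_{N-1},\tau_N]$. It is negative near the left end: for $N\ge2$ because $f_N\to0$, and for $N=1$ because $x_1=(2a+1)/6$. At the right end, $h_N=\epsilon$ gives $w=r_N>0$. Thus $w$ vanishes in between, and there $\rho>\frac14$. ∎

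## V. The Bargaining Framework

Now the SPs choose $(I_L,I_F)$ jointly and then set prices individually. We allow a side payment, as in [3]. Payoffs are then transferable, so the Nash Bargaining Solution (NBS) selects investments that maximize
$$J=R_L+R_F-\gamma I_L^2.$$
We place no cap on $I_L$.

**Theorem 5.** *Let $g=4\gamma/b^2-1>0$. Suppose $K\ge4$ and $K/(2g)\ge5+\sqrt{2K+8}$, which holds for all large $K$. Then the maximizers of $J$ are exactly*
$$I_L=\frac{bK}{4\gamma-b^2},\qquad I_F\in\{0,I_L\}.$$
*The prices are pure, and the SP without resources serves the entire pool.*

**Remark 6.** The all-or-nothing division agrees with [1, Theorem 9], but the market outcome differs from the interior one considered there. The SP with the resources prices herself out of the pool. Each SP then charges what she would charge if all her customers were exclusive.

*Proof.* Let $P\ge Q$ be the numbers $b(I_L-I_F)$ and $bI_F$ in decreasing order, and let $B=P+Q$. Define $J^*$ by
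$$4J^*=K^2+(K+1)^2+K^2/g.$$
By (3), (4) and convexity, $4(R_L+R_F)\le(K+P+1)^2+(K+Q)^2$. Thus
$$4(J-J^*)\le-g(B-K/g)^2+2P(1-Q).$$
If $J\ge J^*$, it follows that $Q\le1$ and $g(B-K/g)^2\le2B$. Since $K\ge4$, the latter forces $B\ge K/(2g)$.

Now consider any investments with $Q\le1$ and $B\ge K/(2g)$. By symmetry, let $P$ belong to SP$_L$. In the notation of Theorem 2(B),
$$\alpha-z\ge\frac{B-5}2\ge\sqrt{K/2+2}\ge\sqrt z.$$
By (8), the NE is the corner in which SP$_F$ serves the pool. Hence $4(R_L+R_F)=(K+P)^2+(K+Q+1)^2$, and
$$4(J-J^*)=-g(B-K/g)^2-2Q(P-1).$$
Since $P>1$, this is nonpositive. It vanishes exactly when $Q=0$ and $B=K/g$. ∎

**Corollary 2.** *If instead $I_L\ne1/b$ is fixed and $K\to\infty$, every share $I_F/I_L$ that maximizes $J$ is within $O(K^{-1/2})$ of $0$ or $1$.*

*Proof.* As $I_F$ varies, $a_L^2+a_F^2$ changes by $O(1)$. By Theorem 3, $J$ therefore equals $\sqrt{2K}\,|D|+O(1)$ plus a term independent of $I_F$. ∎

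## VI. Conclusion

We showed that, for $k\ge c$, the pricing game with exclusive bases has a unique equilibrium, which is a finite ladder. We determined when it is pure, valued the pool in large markets with bounded investment and under an equal division, and found the NBS in large markets with $4\gamma>b^2$. We have not determined whether the NBS is exactly all-or-nothing for every parameter value. The case $k<c$ is also left open.

## Appendix A: Proof of Lemma 4

### Case 1: $N\le1$

If $N=0$, then $e_L,e_F$ are locally constant and the claim is clear. If $N=1$ and no top margin is used, then (2) and (6) give
$$\sqrt2\dot A_L=4\dot\alpha-\dot\beta,\qquad \sqrt2\dot A_F=4\dot\beta-\dot\alpha.$$
Hence $\dot\alpha\dot A_L+\dot\beta\dot A_F>0$.

Otherwise, by Property 1 and symmetry, we may assume that locally $e_F=0$, and that either $l_1=1$, or both top margins are used and $n(\alpha,\beta)=1$. Then $\dot A_F=2\dot\beta$, which settles the case $\dot\beta\ne0$.

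So let $\dot\beta=0$, and reparametrize so that $\dot\alpha=1$. It suffices to show that $\dot e_L\le0$. By (6), $C_\beta(y_1)+l_1n_1=1$. Since $C_\beta'(y_1)=-l_1$, differentiation gives
$$l_1\dot x_1=n_1\dot l_1. \tag{10}$$

If $l_1=1$, then $\dot y_1=0$ by (2) and $\dot x_1=0$ by (10). Both $f_1$ and $C_\alpha(x_1)$ then have positive derivative. So $e_L=1-f_1(1-n_1)-C_\alpha(x_1)$ has negative derivative.

If both top margins are used, Property 1 gives $e_L=1-f_1$ and
$$t_F+y_1=x_1+\alpha h(r_1)=\frac{2\alpha}{r_1+1}.$$
If $\dot r_1<0$, then $\dot x_1>0$ and $\dot y_1>0$, so $\dot l_1<0$. This contradicts (10). Hence $\dot f_1\ge0$ and $\dot e_L\le0$.

### Case 2: $N\ge2$

By symmetry and reparametrization, assume $\dot\alpha=1$ and $\dot\beta=v\in[-1,1]$. We prove that $\dot A_L\ge\frac12$.

**Step (i): a bound on $\kappa=\beta/\alpha$.** Comparing rungs 1 and 2 in (6) gives $f_1n_1<C_\alpha(x_1)$, so $n_1<\alpha/8$. Similarly $1-n_1<\beta/8$. Thus $\alpha+\beta>8$.

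Some rung has $l_i\le\frac12$, and there $\beta=\sigma_iy_i<\frac54(\alpha+1)$. The two inequalities give $\alpha>3$, and then $\kappa<\frac53$.

**Step (ii): two identities.** Write $n_{ij}=n(x_i,y_j)$ for used margins. By (b), it is locally constant unless $i=j\le N$. For each used $x_i$,
$$A_L=\frac{\alpha^2}{x_i}+x_i-\sum_jn_{ij}f_j,$$
and similarly for SP$_F$. Differentiating, and using (2) and $\sum\dot l_i=\sum\dot f_j=0$, we get
$$\dot A_L=2-\sum_jn_{ij}\dot f_j+\big[2(r_i-1)-f_i\dot y_i\big], \tag{11}$$
$$\dot A_F=2v+\sum_in_{ij}\dot l_i+\big[2v(\sigma_j-1)-l_j\dot x_j\big]. \tag{12}$$
The brackets are absent at top margins. For $i\le N$, define
$$X_i=\frac{\alpha\dot r_i}{r_i^2},\quad Y_i=\frac{\beta\dot\sigma_i}{\sigma_i^2},\quad\lambda_i=\frac1{r_i}-\frac{2v}{\sigma_i+1},\quad\omega_i=\frac2{r_i+1}-\frac v{\sigma_i}.$$
Then
$$\dot x_i=\frac1{r_i}-X_i,\quad\dot y_i=\frac v{\sigma_i}-Y_i,\quad\dot f_i=\frac{2r_i^3X_i}\alpha,\quad\dot l_i=\frac{2\sigma_i^3Y_i}\beta.$$
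The brackets in (11) and (12) become $f_i(Y_i+\omega_i)$ and $l_j(X_j-\lambda_j)$.

Multiply (11) by $\dot l_i$ and (12) by $\dot f_j$, and add over all used margins. The terms containing $n_{ij}$ cancel. After multiplication by $\beta/2$, this leaves
$$0=\sum_{i\le N}\Big[f_i\sigma_i^3Y_i(Y_i+\omega_i)+\kappa l_ir_i^3X_i(X_i-\lambda_i)\Big]. \tag{13}$$

Next, average (11) with weights $l_i$. For each used $y_j$, we have $\sum_il_in_{ij}=1-e_F-C_\beta(y_j)$. Therefore
$$\dot A_L=2+\sum_{i\le N}\Big[l_if_i(Y_i+\omega_i)+2\kappa l_ir_i^3h(\sigma_i)X_i\Big]. \tag{14}$$

**Step (iii): completing squares.** Add one sixth of (13) to (14). The $i$-th summand becomes
$$\frac{f_i\sigma_i^3}6\,(Y_i+\omega_i)\Big(Y_i+\frac{6l_i}{\sigma_i^3}\Big)+\frac{\kappa l_ir_i^3}6\,X_i\big(X_i+12h(\sigma_i)-\lambda_i\big).$$
Minimizing over $X_i$ and $Y_i$ shows that it is at least
$$-\frac{f_i}{24}\Big(\sigma_i^{3/2}\omega_i-\frac{6l_i}{\sigma_i^{3/2}}\Big)^2-\frac{\kappa l_ir_i^3}{24}\big(12h(\sigma_i)-\lambda_i\big)^2.$$

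For the first square, $\omega_i\in[-\frac15,2]$ and $\sigma_i^{3/2}<2$. Moreover,
$$0\le \frac{6l_i}{\sigma_i^{3/2}}=\frac{6(\sigma_i^2-1)}{\sigma_i^{3/2}}\le\frac{6}{2^{3/4}}<\frac{18}5.$$
So the first square is at most $16$.

For the second square, $\lambda_i\in[-\frac12,2]$ and $0\le12h(\sigma_i)<\frac32$, so it is at most $4$. Finally, $\kappa r_i^3<5$. Thus
$$\dot A_L\ge2-\frac23\sum_{i\le N}f_i-\frac56\sum_{i\le N}l_i\ge\frac12.\qquad∎$$

## Appendix B: Proof of Theorem 3

**Step (i): first estimates.** By (3) and (4), $\alpha,\beta=K/2+O(1)$. Hence (8) excludes corners for large $K$, and $N\ge1$.

Used margins have contest cost at most $1$, so they equal $K/2+O(\sqrt K)$. Thus $f_i,l_i=O(K^{-1/2})$ for $i\le N$. By (5), $x_{i+2}>x_i+1$ and $y_{i+2}>y_i+1$ for $i+2\le N$. Therefore $N=O(\sqrt K)$.

We claim that $\alpha h(r_N)\le1$ or $\beta h(\sigma_N)\le1$. If some top margin is unused, this follows from (3) and (6) at $i=N$. Otherwise it follows from Property 1. Now $\alpha h(r_N)=(\alpha-x_N)/(r_N+1)$, and $|x_N-y_N|<1$. So both $\alpha-x_N$ and $\beta-y_N$ are $O(1)$. Consequently,
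$$f_N,\ l_N=O(1/K),\qquad\min\{e_L,e_F\}=O(1/K). \tag{15}$$
For the last estimate, use Property 1 if a top margin is used, and $e_L\le f_N$ otherwise.

**Step (ii): an almost conserved quantity.** Fix $i<N$. We drop the index $i$ and use primes for $i+1$. Put
$$d=n-\tfrac12,\quad\delta=r-r',\quad\bar\delta=\sigma-\sigma',\quad m=rr'-1,\quad\bar m=\sigma\sigma'-1.$$
Then $0<\delta\le r-1\le m$, $f=m+r\delta$ and $f'=m-r'\delta$. The analogous relations hold for $l,l'$. By (6),
$$m(x'-x)=C_\alpha(x)-C_\alpha(x')=fn+f'(1-n').$$
So $x'-x\le2+\delta^2/m<3$, which gives $\delta=O(1/K)$. Likewise $\bar\delta=O(1/K)$. The same identity and its counterpart for SP$_F$ can be written as
$$x'-x=1+\frac{\delta^2/2+fd-f'd'}m,\qquad y'-y=1+\frac{\bar\delta^2/2-ld+l'd'}{\bar m}. \tag{16}$$
Substitute these in $d'-d=(y'-y)-(x'-x)$ and multiply by $m\bar m$. This gives
$$d\,(fl-r\sigma\delta\bar\delta)-d'(f'l'-r'\sigma'\delta\bar\delta)=\tfrac12(m\bar\delta^2-\bar m\delta^2).$$
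Hence $dfl-d'f'l'=O(K^{-2})$. Summing over the rungs and using (15),
$$d_1f_1l_1=O(K^{-3/2}). \tag{17}$$

**Step (iii): the rents.** Let $\xi=\alpha-x_1$ and $\eta=\beta-y_1$, so that $\eta-\xi=O(1)$. By (6),
$$e_L=1-f_1(1-n_1)-\frac{\xi^2}{x_1},\qquad e_F=1-l_1n_1-\frac{\eta^2}{y_1}. \tag{18}$$
By (15), one of $\xi,\eta$ equals $\sqrt{K/2}+O(1)$, and hence both do. It follows that
$$f_1,\ l_1=\sqrt{8/K}+O(1/K),\qquad e_L,\ e_F=O(K^{-1/2}).$$
Now (17) gives $d_1=O(K^{-1/2})$. With (4),
$$\eta-\xi=\beta-\alpha+t_F-n_1=D+O(K^{-1/2}).$$
Subtracting the equations (18) yields
$$e_L-e_F=\frac{(\eta-\xi)(\eta+\xi)}{y_1}+O(1/K)=D\sqrt{8/K}+O(1/K).$$
Since $\rho_j=a_je_j/2+e_j^2/4$, this and (15) give the stated rents.

**Step (iv): the number of rungs.** Adding the equations (16), and using the expressions for $f,f',l,l'$ in Step (ii), gives
$$(x'-x)+(y'-y)=2+O\big(\delta/m+\bar\delta/\bar m\big).$$
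We have $\delta/m\le1$, and also
$$\frac\delta m\le\frac\delta{r-1}=\frac{\alpha(x'-x)}{x'(\alpha-x)},\qquad\alpha-x\ge\Big\lfloor\frac{N-i}2\Big\rfloor.$$
Thus $\delta/m=O(1/(N-i))$, and the same holds for $\bar\delta/\bar m$. Summing over $i<N$,
$$(x_N-x_1)+(y_N-y_1)=2N+O(\log K).$$
By Steps (i) and (iii), the left side is $2\sqrt{K/2}+O(1)$. This gives the formula for $N$. ∎
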